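# Beating One Half in Non-Submodular RAP Placement for Advertisement Dissemination

Claude

*Autonomous unpublished manuscript*

**Abstract**—A shopkeeper installs $k$ Roadside Access Points (RAPs) to advertise to passing drivers, whose response depends on the detour needed to reach the shop. For monotone objectives with modularity (supermodular degree) $\Delta$, Zheng and Wu obtained the approximation ratio $1-e^{-1/(\Delta+1)}$. This ratio tends to zero, and the running time is exponential in $\Delta$. In the same model, and under the same monotonicity assumption, we obtain the ratio $\frac12+\Omega(1/\sqrt{\Delta+1})$. The algorithm is deterministic, runs in polynomial time for all $\Delta$, and needs no knowledge of the modularity sets. The constant $\frac12$ is best possible unless $\mathrm{NP}=\mathrm{RP}$: for every $\varepsilon>0$, the ratio $\frac12+\varepsilon$ is hard to reach on monotone instances whose modularity is bounded by a constant depending on $\varepsilon$.

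**Index Terms**—Advertisement dissemination, placement problem, supermodular degree, multiplicative weights, hardness of approximation.

## 1 Introduction

Vehicular networks let a shop reach drivers while they travel. In the model of Zheng and Wu [1], RAPs at street intersections send advertisements to known traffic flows, and the detour distance determines how many drivers go shopping. If shorter detours are always more attractive, the objective is submodular. Otherwise, one RAP may increase the marginal value of another. The *modularity* $\Delta$ bounds the number of intersections that can help a given one in this way. For monotone objectives, Theorem 7 of [1] gives the ratio $1-e^{-1/(\Delta+1)}$.

That analysis treats the objective as an arbitrary set function, but RAPs help each other only in a special way. Suppose a flow passes $u,v,w$ in this order, and yields a customer only if its first advertisement arrives at $w$. Given an RAP at $w$, a new RAP at $u$ loses this customer. If $v$ also has an RAP, the customer is already lost. Thus $v$ helps $u$ by sharing a loss with it. We exploit this by accounting for gains and losses separately.

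All of the following results concern monotone instances of the model in [1].

- Sampling RAPs independently from a suitable distribution gives the ratio $\alpha_{\Delta+1}-\varepsilon$, where
$$\alpha_\chi=\chi\int_0^1 z^{\chi-1}e^{\chi(z-1)}\,dz\ \ge\ \frac12+\frac1{9\chi}.$$
- Sampling some RAPs in pairs improves the order of the excess, giving $\frac12+\Omega(1/\sqrt{\Delta+1})$. Both methods are derandomized and run in polynomial time (Theorem 6).
- Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time ratio for fixed $\Delta$ tends to exactly $\frac12$ as $\Delta\to\infty$ (Theorems 1 and 6).

**TABLE 1.** Approximation ratios, truncated to three decimals.

| $\Delta$ | 0 | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Theorem 7 of [1] | 0.632 | 0.393 | 0.283 | 0.221 | 0.086 | 0 |
| $\alpha_{\Delta+1}$ | 0.632 | 0.567 | 0.544 | 0.532 | 0.511 | 0.5 |

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 derives bounds on the optimum, which Section 5 turns into algorithms. Section 6 proves the hardness result, and Section 7 lists open questions.

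## 2 Related Work

For monotone submodular functions, the greedy ratio is $1-1/e$ [2], which is optimal unless $\mathrm P=\mathrm{NP}$ [3]. Feige and Izsak [4] introduced the supermodular degree. Feldman and Izsak [5] proved the bound that [1] applies to RAPs. They also showed that general monotone functions admit no constant ratio under the Small-Set Expansion Hypothesis. Chen et al. [6] replaced the degree by the supermodular width, keeping the form of the ratio. We know of no published ratio for RAP placement that is better in terms of $\Delta$. Our results use the flow structure and do not apply to arbitrary set functions.

RAP placement resembles assortment optimization under ranking preferences, which has no constant ratio in general unless $\mathrm P=\mathrm{NP}$ [7]. Udwani [8] obtained $\frac12-\varepsilon$ for monotone subadditive functions with a known submodular order, an assumption we do not make.

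Our algorithms start from two known ideas. Equilibria of Vetta's utility games achieve half of the optimum [9], and such guarantees extend to no-regret play [10], [11]. Averaging rewards over thinned solutions is the non-oblivious technique of Filmus and Ward [12] and Zhang et al. [13]. The new ingredients are Theorems 2 and 3, which convert bounded modularity into a gain over one half.

The hardness proof uses standard arithmetization [14], the line-point test [15], [16], and the composition of Dinur and Harsha [17]. Amireddy et al. [18] showed that one composition suffices when the inner proof has size $2^{n^\varepsilon}$, and we follow that plan. We also need the accepted proof to be essentially unique, a low-error analogue of strong canonical PCPs [19].

## 3 Model and Formulation

### 3.1 Flows and Driver Attraction

We are given a directed street graph with intersections $V$, a shop, and a set $T$ of flows with prescribed routes. A flow with destination $z$ has, at an intersection $v$ of its route, the detour distance
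$$\mathrm{dist}(v,\text{shop})+\mathrm{dist}(\text{shop},z)-\mathrm{dist}(v,z).$$
Under a placement $S\subseteq V$, flow $t$ yields $f_t(S)\ge0$ customers. This number is an arbitrary function of the smallest detour among the RAPs on the route, and is zero if there are none.

Sort the intersections of flow $t$ by detour distance as $v_{t,1},v_{t,2},\dots$, and put $P_{t,j}=\{v_{t,1},\dots,v_{t,j}\}$. The first member of $S$ on this list *serves* the flow. Let $a_{t,j}\ge0$ be the yield when $v_{t,j}$ serves it. These rational numbers are part of the input. The objective $f=\sum_tf_t$ is
$$f(S)=\sum_{t,j}a_{t,j}\big(\mathbf 1[S\cap P_{t,j-1}=\emptyset]-\mathbf 1[S\cap P_{t,j}=\emptyset]\big).\tag{1}$$

### 3.2 Problem Formulation

The task is to maximize $f(S)$ subject to $|S|\le k$, where $1\le k\le|V|$. Let $f^*$ be the optimum. As in Theorem 7 of [1], **$f$ is assumed to be monotone**. The individual $f_t$ need not be.

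Write $f(A\mid S)=f(S\cup A)-f(S)$. Distinct intersections $u,v$ are *dependent* if $f(\{u,v\}\mid S)>f(u\mid S)+f(v\mid S)$ for some $S$. The modularity $\Delta$ is the maximum degree of this dependency graph. We put
$$\chi=\min\{\Delta+1,k\}.$$
Every feasible set induces a dependency graph of maximum degree at most $\chi-1$.

## 4 Problem Analysis

We first state the limit on what can be achieved. The proof is in Section 6.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $\Delta$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves the ratio $\frac12+\varepsilon$ on monotone instances of modularity at most $\Delta$. This includes randomized algorithms with success probability $2/3$, and holds even if every route is a shortest path.*

### 4.1 Gains and Losses

A set $A$ *captures* a flow from $S$ if the RAP serving it under $S\cup A$ lies in $A\setminus S$. The *gain* $g_S(A)$ is the yield of the captured flows under $S\cup A$. The *loss* $\ell_S(A)$ is their yield under $S$. Then
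$$f(A\mid S)=g_S(A)-\ell_S(A),\qquad g_S(A)=\sum_{v\in A}g_{S\cup(A\setminus\{v\})}(v).\tag{2}$$
The gain is non-increasing in $S$, and the loss is a weighted coverage function of $A$. Since a flow is served at most once, any sets $A_1,\dots,A_m$ satisfy
$$f\Big(\bigcup_iA_i\Big)\ge\sum_i g_{\bigcup_{j\ne i}A_j}(A_i).\tag{3}$$

Define the *blocking* and the *overlap* by
$$b_S(A)=\sum_{v\in A}g_S(v)-g_S(A),\qquad o_S(A)=\sum_{v\in A}\ell_S(v)-\ell_S(A).$$
Both are non-negative. For a pair $uv$, the overlap is the yield under $S$ of the flows that both $u$ and $v$ capture. Moreover,
$$f(uv\mid S)-f(u\mid S)-f(v\mid S)=o_S(uv)-b_S(uv).\tag{4}$$

**Theorem 2.** *For all $S$ and all $O$ with $|O|\le k$,*
$$\chi f(O\mid S)\le\sum_{v\in O}\big[(\chi-1)g_S(v)+f(v\mid S)\big].$$

*Proof:* Properly color the dependency graph on $O$ with $\chi$ colors. For each color class $C$,
$$f(O\mid S)=f(C\mid S)+f(O\setminus C\mid S\cup C)\le\sum_{v\in C}f(v\mid S)+\sum_{v\in O\setminus C}g_S(v).$$
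The first sum is valid because $C$ has no dependent pair, and the second follows from (2). Add these inequalities over the classes. ■

### 4.2 Shared Losses

Theorem 2 subtracts only a $1/\chi$ fraction of each individual loss. A larger fraction can be subtracted if pairs are credited for their overlap.

**Lemma 1.** *Let $\Omega$ be the sum of $o_S(uv)$ over the dependent pairs in $O$. For $\lambda\in[0,1]$,*
$$\lambda\sum_{v\in O}\ell_S(v)\le\ell_S(O)+2\lambda\, b_S(O)+\lambda^2\Omega .$$

*Proof:* Let $O_s$ contain each element of $O$ independently with probability $s$. Put
$$\Lambda(s)=\mathbb E\,\ell_S(O_s),\qquad \Gamma(s)=\sum_{v\in O}\mathbb E\,g_{S\cup(O_s\setminus\{v\})}(v).$$
For an unordered pair $uv\subseteq O$, write $A=O_s\setminus\{u,v\}$. Let $w_{uv}$ be the yield under $S$ of the flows captured by both $u$ and $v$, but not by $A$. Differentiation gives
$$-\Lambda''(s)=2\sum_{uv}\mathbb E\,w_{uv},\qquad-\Gamma'(s)=\sum_{uv}\mathbb E\,b_{S\cup A}(uv).$$

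For a dependent pair, we use $w_{uv}\le o_S(uv)$. For any other pair, (4) gives $w_{uv}\le o_{S\cup A}(uv)\le b_{S\cup A}(uv)$. Hence $-\Lambda''\le2\Omega-2\Gamma'$.

The function $\Gamma$ is non-increasing, and $\Gamma(0)-\Gamma(1)=b_S(O)$ by (2). Therefore
$$\Lambda'(s)\ge\Lambda'(0)-2s\Omega-2b_S(O).$$
Integrate over $[0,\lambda]$, using $\Lambda(0)=0$, $\Lambda'(0)=\sum_{v\in O}\ell_S(v)$, and $\Lambda(\lambda)\le\ell_S(O)$. ■

For $\lambda,\theta\ge0$ and $\mu=\lambda^2\chi$, define the reward of a pair as
$$R_S^{\lambda,\theta}(uv)=(1-\lambda)\big[g_S(u)+g_S(v)-\theta b_S(uv)\big]+\lambda\big[f(u\mid S)+f(v\mid S)\big]+\mu\big[o_S(uv)-b_S(uv)\big].$$

**Theorem 3.** *Let $|O|=2K\le k$ with $K\ge1$. There is a distribution $y$ on pairs in $O$ such that, for all $S$ and all $\lambda,\theta\ge0$ with $2\lambda+\mu+\theta\le1$,*
$$f(O\mid S)\le K\,\mathbb E_{uv\sim y}R_S^{\lambda,\theta}(uv).$$

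*Proof:* By Vizing's theorem, $\chi$ matchings cover the dependent pairs in $O$. Extend each to a partition of $O$ into pairs. Let $y$ choose a uniform partition and then a uniform pair in it.

We have $K\,\mathbb E_y o_S(uv)\ge\Omega/\chi$. By (2), the blockings of the pairs in one partition add up to at most $b_S(O)$. Consequently,
$$K\,\mathbb E_yR_S^{\lambda,\theta}\ge\sum_{v\in O}\big[g_S(v)-\lambda\ell_S(v)\big]+\lambda^2\Omega-(1-2\lambda)b_S(O).$$
By Lemma 1, this is at least $\sum_{v\in O} g_S(v)-b_S(O)-\ell_S(O)=f(O\mid S)$. ■

Theorem 3 allows $\lambda$ to be of order $1/\sqrt\chi$, which is the source of our final ratio.

## 5 RAP Placement Solutions

### 5.1 Balanced Sampling

Both solutions maintain a distribution $x$ on a set $\mathcal A$ of *actions*, which are intersections or pairs. A random placement is a union of independent *slots*, each filled using $x$. The distribution also determines a reward vector $r(x)\in[-B,B]^{\mathcal A}$. Let $\nu=\max_vf(\{v\})\le f^*$. We may assume $\nu>0$, since otherwise $f=0$.

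---
**Algorithm 1** Balanced Sampling

**Input:** Actions $\mathcal A$, reward map $r$, a random placement for each $x$, and accuracy $\varepsilon$.
**Output:** A feasible placement.

1. Set $\gamma=\varepsilon\nu$, and let $x$ be uniform on $\mathcal A$.
2. **for** $1+\lceil16(B/\gamma)^2\ln|\mathcal A|\rceil$ rounds **do**
3. &emsp;Fix the slots one by one, maximizing the conditional expectation of $f$. Record the result.
4. &emsp;Compute $r(x)$ to within $\gamma/4$ in each entry.
5. &emsp;Multiply each $x_A$ by $1+\gamma r_A(x)/(4B^2)$, and normalize.
6. **return** the best recorded placement.
---

Line 5 is the multiplicative weights rule. Its regret bound [20] says that, for every distribution $y$ on $\mathcal A$, the average of $\langle y-x,r(x)\rangle$ over the rounds is at most $\gamma$. Thus some round satisfies
$$\langle y,r(x)\rangle\le\langle x,r(x)\rangle+\varepsilon f^*.\tag{5}$$

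The probability that independent slots miss a set $P_{t,j}$ is an explicit product. By (1) and (2), the expectations in line 3 and in the rewards below are therefore computable in polynomial time. Monotonicity gives $0\le\ell_S(v)\le g_S(v)\le\nu$, so $B=O(k^2\nu)$ will suffice. The integrands below have derivatives bounded by $\mathrm{poly}(|V|)\,\nu$, so Riemann sums implement line 4. With rounded rewards, the algorithm is deterministic and polynomial in the input size and $1/\varepsilon$.

### 5.2 Sampling Single Intersections

Let $\mathcal A=V$. At level $z\in[0,1]$, a slot holds a sample from $x$ with probability $z$ and is otherwise empty. Let $F(z)$ be the expected value of $k$ slots, and let $S$ be the union of $k-1$ slots. Line 3 uses $k$ slots at level $1$. The rewards are
$$r_v(x)=k\int_0^1\omega(z)\,\mathbb E\big[(\chi-1)g_S(v)+f(v\mid S)\big]dz,\qquad\omega(z)=z^{\chi-1}e^{\chi(z-1)}.$$

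**Theorem 4.** *On monotone instances, this version of Algorithm 1 has ratio at least $\alpha_\chi-\varepsilon$. The sequence $\alpha_\chi$ is decreasing, and $\alpha_\chi\ge\frac12+\frac1{9\chi}$.*

*Proof:* Let $O$ be an optimal set of size $k$, and let $y$ be uniform on $O$. Monotonicity gives $\mathbb Ef(O\mid S)\ge f^*-F(z)$. By Theorem 2,
$$\langle y,r(x)\rangle\ge\chi\int_0^1\omega\,(f^*-F)\,dz.$$
For $v\sim x$, we have $F'(z)=k\,\mathbb Ef(v\mid S)$, and (3) gives $F(z)\ge kz\,\mathbb Eg_S(v)$. Hence
$$\langle x,r(x)\rangle\le\int_0^1\omega\Big(\frac{\chi-1}{z}F+F'\Big)dz.$$
Since $\omega'=\big(\frac{\chi-1}z+\chi\big)\omega$ and $F(0)=0$, a round satisfying (5) has
$$F(1)=\int_0^1(\omega F)'\,dz\ge(\alpha_\chi-\varepsilon)f^*.$$

To estimate $\alpha=\alpha_\chi$, let $Z\in[0,1]$ have distribution function $(ze^{z-1})^\chi$. Its density is $\chi(1+z)\omega(z)$, so $\alpha=\mathbb E\frac1{1+Z}>\frac12$. As $Z$ increases stochastically with $\chi$, the sequence decreases.

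Also $1-\mathbb EZ=\int_0^1z\omega\,dz=(1-\alpha)/\chi$. Jensen's inequality gives $\alpha(1+\mathbb EZ)\ge1$, that is, $2\alpha-1\ge\alpha(1-\alpha)/\chi$. If $\alpha\le\frac23$, the right side is at least $\frac2{9\chi}$. If $\alpha>\frac23$, the claimed bound is immediate. ■

### 5.3 Sampling Pairs

We now move along a path on which independent RAPs are gradually replaced by pairs. Assume $\chi\ge16$, and set
$$K=\lfloor k/2\rfloor,\qquad\lambda=\frac1{2\sqrt\chi}\le\frac18,\qquad\mu=\lambda^2\chi=\frac14.$$
For $s\in[0,2]$, put
$$z=1-\lambda(2-s),\qquad\beta=\frac s4,\qquad\tilde\beta=2z-1-\beta,\qquad\theta=\frac\beta z.$$
Then $\frac34\le z\le1$, $\tilde\beta\ge0$, $\beta+\tilde\beta\le1$, and $\theta\le\frac12$. In particular, $2\lambda+\mu+\theta\le1$.

The actions are the pairs of intersections. At time $s$, a slot draws a pair from $x$, orders it at random as $(u,v)$, and holds

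- $\{u,v\}$ with probability $\beta$;
- $\{u,v'\}$ with probability $\tilde\beta$, where $v'$ is an independent copy of $v$;
- $\{u\}$ otherwise.

Let $F(s)\le f^*$ be the expected value of $K$ slots, and let $S=S(s)$ be the union of $K-1$ slots. Line 3 uses $K$ slots at time $2$. Define
$$\kappa(s)=1+\frac{1-\lambda}{z},\qquad\omega(s)=\exp\Big(-\int_s^2\kappa\Big),\qquad\rho_0=\frac{z(0)}{1+z(0)}.$$
The rewards are
$$r_{uv}(x)=K\int_0^2\omega(s)\,\mathbb ER^{\lambda,\theta}_{S(s)}(uv)\,ds+K\omega(0)\rho_0\,\mathbb ER^{0,0}_{S(0)}(uv),$$
where $R_S^{0,0}(uv)=g_S(u)+g_S(v)$.

**Theorem 5.** *On monotone instances with $\chi\ge16$, this version of Algorithm 1, run with $\varepsilon=1/k$, has ratio at least*
$$\frac12+\frac1{18\sqrt\chi}-O\Big(\frac1k\Big).$$
*The implied constant is absolute.*

*Proof:* We first bound the average reward under $x$. Below, $u,v,v'$ are drawn as in a fresh slot.

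*Gains.* Split the slots of $S$ into blocks. A slot of the first kind is one block, and the other slots are split into singletons. Given the kind of its slot, a block is independent of the rest of $S$. That rest consists of $K-2$ slots and at most one further independent intersection. Every slot contains such an intersection, so the rest can be coupled to lie inside $K-1$ slots. Since gains are non-increasing, (3) gives
$$F\ge\mathbb Ef(S)\ge(K-1)\big[\beta\,\mathbb Eg_S(uv)+(1+\tilde\beta-\beta)\,\mathbb Eg_S(u)\big].$$
The bracket equals $z\,\mathbb E[g_S(u)+g_S(v)-\theta b_S(uv)]$. Hence
$$K\,\mathbb E\big[g_S(u)+g_S(v)-\theta b_S(uv)\big]\le F/z+O(f^*/k).\tag{6}$$

*Marginal values.* Put $I(u,v)=f(\{u,v\}\mid S)-f(u\mid S)-f(v\mid S)$. The derivatives of $\beta$ and $\tilde\beta$ are $\mu$ and $2\lambda-\mu$, so
$$F'(s)=K\,\mathbb E\big[2\lambda f(v\mid S)+\mu I(u,v)-(\mu-2\lambda)I(u,v')\big].$$

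We claim that $\mathbb EI(u,v')\le O(f^*/k^2)$. By (4), $I(u,v')$ is at most the yield under $S$ of the flows captured by both $u$ and $v'$. This also holds when $u=v'$, as then $I\le0$. Let $m=K-1$, and let $q_{t,j}$ be the probability that one slot misses $P_{t,j}$. Then
$$\mathbb EI(u,v')\le\sum_{t,j}a_{t,j}\,(q_{t,j-1}^m-q_{t,j}^m)(1-q_{t,j-1})^2.$$
For $n=\lceil m/2\rceil$ and $0\le q'\le q\le1$, comparing derivatives gives $q^m-q'^m\le2q^{m-n}(q^n-q'^n)$. Also $q^{m-n}(1-q)^2=O(1/k^2)$. By (1), the sum is thus at most $O(1/k^2)$ times the expected value of $n$ slots. This proves the claim.

Since $\mu\ge2\lambda$, the claim, (4), and (6) give
$$K\,\mathbb ER_S^{\lambda,\theta}(uv)\le(1-\lambda)F/z+F'+O(f^*/k).\tag{7}$$

*Comparison with the optimum.* Take an optimal set of size $k$. If $k$ is odd, delete the RAP whose served flows yield least. The resulting set $O$ has size $2K$ and $f(O)\ge(1-1/k)f^*$. Let $y$ be given by Theorem 3. Under $y$, both $K\,\mathbb ER^{\lambda,\theta}_{S(s)}$ and $K\,\mathbb ER^{0,0}_{S(s)}$ are at least $f(O)-F(s)$.

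Insert these bounds, (7), and (6) at $s=0$ into (5). In some round,
$$\int_0^2\omega\,(F'+\kappa F)\,ds+\omega(0)F(0)\ge\Big(\int_0^2\omega\,ds+\omega(0)\rho_0\Big)f(O)-O(f^*/k).$$
The left side is $F(2)$. The coefficient of $f(O)$ is $\rho(2)$, where $\rho'=1-\kappa\rho$ and $\rho(0)=\rho_0$.

The difference $\delta=\rho-z/(1+z)$ satisfies
$$\delta(0)=0,\qquad\delta'=-\kappa\delta+\frac{\lambda z}{(1+z)^2}.$$
Here $\kappa\le1+\frac{1-\lambda}{1-2\lambda}\le\frac{13}6$ and $z/(1+z)^2\ge\frac{12}{49}$. Therefore
$$\rho(2)-\frac12=\delta(2)\ge\frac{12}{49}\cdot\frac6{13}\big(1-e^{-13/3}\big)\lambda\ge\frac\lambda9=\frac1{18\sqrt\chi}.\qquad■$$

### 5.4 The Combined Guarantee

**Theorem 6.** *There are an absolute constant $c>0$ and a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, whose ratio on every monotone RAP placement instance is at least*
$$\max\Big\{\alpha_{\Delta+1}-\varepsilon,\ \ \frac12+\frac c{\sqrt{\Delta+1}}\Big\}.$$
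*The algorithm is given neither $\Delta$ nor the dependency graph.*

*Proof:* For each candidate $\chi\in\{1,\dots,k\}$, run the first version with accuracy $\min\{\varepsilon,1/(90k)\}$. If the candidate is at least $16$, also run the second version. Return the best placement.

For the true $\chi\le\Delta+1$, Theorem 4 gives both $\alpha_{\Delta+1}-\varepsilon$ and $\frac12+\frac1{10\chi}$. Since $k\ge\chi$, Theorem 5 gives $\frac12+\frac1{20\sqrt\chi}$ once $\chi$ exceeds an absolute constant $\chi_0\ge16$. Thus $c=1/(10\sqrt{\chi_0})$ works. ■

## 6 RAP Placement Hardness

This section proves Theorem 1. Apart from $f$, $k$, and $\Delta$, its notation is independent of the earlier sections. The main difficulty is monotonicity. Our objective would fail to be monotone if the underlying constraint problem had several unrelated solutions, so we first build one with an essentially unique solution.

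### 6.1 Projection Games and Encodings

A *game* is a biregular bipartite multigraph $(U,W,E)$ with label sets $\Sigma_u$ for $u\in U$ and a right alphabet $\Gamma$. Each edge $e=(u,w)$ has a map $\pi_e:\Sigma_u\to\Gamma$. Labelings $\sigma$ of $U$ and $\tau$ of $W$ *satisfy* $e$ if $\pi_e(\sigma(u))=\tau(w)$. A left labeling may leave vertices blank, and their edges are then unsatisfied.

**Lemma 2.** *Let $K_e\subseteq\Gamma$ have size at most $M$, and suppose $\Pr_e[\tau(w)\in K_e]\le\beta$ for every $\tau$. Choose $w$ uniformly, and then random edges $e,e'$ at $w$. Suppose that, given $w$, both lie in any set of density $\rho$ with probability at most $\rho^2+\lambda\rho$. Then $\Pr[K_e\cap K_{e'}\ne\emptyset]\le M(\beta+\lambda)$.*

*Proof:* Let $\rho_{w,a}$ be the fraction of edges at $w$ with $a\in K_e$. Given $w$, the probability is at most $\sum_a\rho_{w,a}(\rho_{w,a}+\lambda)\le M(\max_a\rho_{w,a}+\lambda)$. Let $\tau(w)$ attain the maximum, and average over $w$. ■

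**Definition 1.** Let $\varphi$ be a 3CNF formula and $\mathbb F$ a prime field of size $q>4d$. An *$(r,d,Q)$-encoding* assigns to each satisfying assignment $a$ a polynomial $\Pi_a$ of degree at most $d$ on $\mathbb F^r$. Each bit of $a$ is the value of $\Pi_a$ at a fixed point. The encoding has an efficiently constructible test, which draws a seed from $\mathbb F^{O(r)}$, reads $Q$ values, and decides using $\mathrm{poly}(Q)$ field operations. The test always accepts each $\Pi_a$. It accepts any other polynomial of degree at most $d$ with probability at most $4d/q$.

**Lemma 3.** *A formula with at most $N$ variables and clauses has*

1. *an encoding with $r=O(\log N/\log\log N)$ and $d,Q=O(\log^2N)$;*
2. *for each constant $m$, an encoding with $r=O(N^{7/m})$, $d=m$, and $Q=O(m)$.*

*Proof:* In each case we give polynomial identities of degree at most $4d$ that hold exactly for the polynomials $\Pi_a$. The test evaluates all of them at random points, and the Schwartz–Zippel lemma bounds its error.

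(1) Let $H=\{0,\dots,h-1\}$ with $h=\lceil\log N\rceil$. Name the variables by $H^m$ with $m$ minimal, and force unused names to be false. Add the clause $z\vee\neg z\vee\neg z$ for every variable $z$.

Put $n=3m+3$. A clause is a point $x=(x',x'',x''',s',s'',s''')\in H^n$, listing its variables and their satisfying values. Let $C$ interpolate the indicator of the clauses, and let $A$ interpolate $a$, both with individual degrees below $h$. Let $\mathcal I_i$ replace a polynomial by its interpolant over $H$ in the $i$-th variable. The identities are
$$\mathcal I_iA=A\ \ (i\le m),\qquad P_0(x)=C(x)(A(x')-s')(A(x'')-s'')(A(x''')-s'''),$$
$$P_i=\mathcal I_iP_{i-1}\ \ (1\le i\le n),\qquad P_n=0,\qquad P_{n+1}(x)=A(x'),$$
together with the requirement that $\Pi(x,y)$ be the interpolant in $y$ of $P_0,\dots,P_{n+1}$ at the nodes $0,\dots,n+1$. This defines $\Pi_a$, of degree at most $d=3hn$.

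For an arbitrary $\Pi$, read $P_i$ as $\Pi(\cdot,i)$ and $A(x')$ as $P_{n+1}(x',0)$. The identities use $O(hn)$ values. If they hold, then $P_0$ agrees with $P_n=0$ on $H^n$. Thus $A$ interpolates a Boolean satisfying assignment, which determines $\Pi$.

(2) Let $h=\lceil(N+1)^{1/m}\rceil$. Store $a$ in an array $A$ indexed by $[h]^m$, with one special entry equal to $1$ and unused entries equal to $0$. Using the special entry, write the clauses, Booleanity, and the zero entries as homogeneous cubic equations indexed by $[2h]^m$. Their coefficients form an array $C$ indexed by $([2h]\times[h]^3)^m$, with some entry equal to $1$.

View both arrays as $m$-linear forms. Let $o$ select the special entry of $A$, and let $y^*$ select an entry $1$ of $C$. Define the $m$-linear form $\Pi_a$ on $(\mathbb F^{2h^7})^m$ by
$$\Pi_a(y\otimes x\otimes x'\otimes x'')=C(y)A(x)A(x')A(x''),\tag{8}$$
where $\otimes$ acts separately in each of the $m$ arguments. For $\rho\in\mathbb F^{2h}$, put
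$$Z(\rho)=\sum_{c,i,j,l}\rho_c\,\mathbf e_{(c,i,j,l)}\otimes \mathbf e_i\otimes \mathbf e_j\otimes \mathbf e_l.$$

For an arbitrary $\Pi$, read $A(x)$ as $\Pi(y^*\otimes x\otimes o\otimes o)$. The identities are additivity in each argument, $A(o)=1$, identity (8), and $\Pi(Z(\rho^1),\dots,Z(\rho^m))=0$. Over a prime field, additivity gives multilinearity, so (8) determines $\Pi$ from $A$. The coefficients of the last identity are then the values of the cubic equations at $A$. ■

Given an encoding and a tuple $I$ of $b$ variables, we define a game $\mathcal G(\varphi,I)$ with $W=\mathbb F^r$ and $\Gamma=\mathbb F$. Put $Q'=Q+b$.

A left vertex $\omega$ consists of a seed and vectors $y,z\in\mathbb F^r$ with $z\ne0$. Let $\gamma$ be the curve of degree below $Q'$ whose values at $1,\dots,Q'$ are the test's query points, followed by the points holding the bits in $I$. Put
$$\mu_\omega(s,t,t')=\gamma(s)+ty+t'z.$$
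A label of $\omega$ is a polynomial $g(s,t,t')$ of total degree at most $dQ'$ and of degree at most $d$ in $t'$. Among the values $g(1,0,0),\dots,g(Q',0,0)$, the first $Q$ must pass the test. The last $b$ must be bits, and form the string *decoded* by $g$. Each $(s,t,t')$ with $t\ne0$ gives an edge to $\mu_\omega(s,t,t')$, which projects $g$ to $g(s,t,t')$.

This game is biregular. For a satisfying assignment $a$, the labels $\Pi_a\circ\mu_\omega$ and $\Pi_a$ satisfy every edge, and the left labels decode the bits $a_I$.

**Lemma 4.** *For every $\delta>0$ there are constants $L,C$ such that the following holds for $q\ge CdQ'$. For each $\tau$ there is a set $\mathcal L$ of at most $L$ satisfying assignments, independent of $I$, such that every $\sigma$ has*
$$\Pr_e\big[e\text{ is satisfied and }\sigma(\omega)\notin\{\Pi_a\circ\mu_\omega:a\in\mathcal L\}\big]\le\delta.$$

*Proof:* Put $\xi=\delta/6$. We use the following consequence of [16, Theorem 1.5], valid in every dimension when $q/d$ is large in terms of $\xi$. Suppose that polynomials of degree at most $d$ assigned to the lines agree with a function at a random incident point-line pair with probability at least $3\xi$. Then the function agrees with some polynomial of degree at most $d$ on a $2\xi$ fraction of the points.

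List the polynomials of degree at most $d$ that agree with $\tau$ on at least a $\xi$ fraction of the points. Any two agree on at most a $d/q$ fraction, so inclusion-exclusion bounds their number by $L=\lceil2/\xi\rceil$. Call a point *explained* if a listed polynomial agrees with $\tau$ there.

For any assignment to the lines, agreement at an unexplained point has probability below $3\xi$. Otherwise, overwrite $\tau$ by $x_1^{d+1}$ on the explained points and apply the cited theorem. The resulting polynomial agrees with $\tau$ on unexplained points of density at least $2\xi-(d+1)/q>\xi$. It is then listed, a contradiction.

For a random edge, $t'\mapsto\mu_\omega(s,t,t')$ is a uniform line, and $t'$ is a uniform point on it. The restrictions of the left labels form a randomized assignment to the lines. Thus satisfied edges at unexplained points have density at most $\delta/2$.

Two other cases remain. The label may differ from $\Pi\circ\mu_\omega$, for a listed $\Pi$, yet agree with it at $(s,t,t')$. This has probability at most $LdQ'/(q-1)$. The label may also equal $\Pi\circ\mu_\omega$ for a listed $\Pi$ that encodes no satisfying assignment. Then $\Pi$ passes the test, which has total probability at most $4Ld/q$. For large $C$, these two terms add up to at most $\delta/2$. ■

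### 6.2 Games with a Unique Solution

**Lemma 5.** *For every $\delta>0$, a 3CNF formula $\varphi$ with at most one satisfying assignment can be converted in polynomial time into a game with the following properties.*

1. *The left degree and the label set sizes are bounded in terms of $\delta$.*
2. *If $\varphi$ is satisfiable, some labelings $\sigma^*,\tau^*$ satisfy all edges. Otherwise, let $\tau^*$ be a symbol outside $\Gamma$.*
3. *All labelings satisfy $\Pr_e[\pi_e(\sigma(u))=\tau(w)\ne\tau^*(w)]\le\delta$.*

*Proof:* Let $n=\lceil4/\delta\rceil$, and take $L$ from Lemma 4 with error $\delta/4$. Choose constants $\delta_1,b$ with $n^2L^2(\delta_1+2^{-b})\le\delta/2$.

The *outer game* is $\mathcal G(\varphi,\emptyset)$ for the first encoding, with error $\delta_1$ and $q=\mathrm{polylog}\,N$. It has polynomial size. Let $\sigma_0$ be its left labeling given by the satisfying assignment, or the blank labeling if there is none. By Lemma 4, under any labelings at most a $\delta_1$ fraction of the edges are satisfied with $\sigma(u)\ne\sigma_0(u)$.

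A *hash* $\Xi$ is an $\mathbb F_2$-linear map from binary representations of outer right labels to $\{0,1\}^b$. For each outer left vertex $u$, a circuit of size $\mathrm{polylog}\,N$ checks that a string is the unique representation of a label $a\in\Sigma_u$. It also computes $\Xi(\pi_e(a))$ for every hash and every edge at $u$. Introducing a variable for each gate gives a 3CNF formula $\varphi_u$ whose satisfying assignments are in bijection with $\Sigma_u$. Let $I_{e,\Xi}$ be the variables holding $\Xi(\pi_e(a))$.

The *inner games* are $\mathcal G(\varphi_u,I_{e,\Xi})$ for the second encoding, with error $\delta/4$ and common size parameters. Choose the constant $m$ so that $r=O(\log N)$. The inner field, left degree, and label sets have constant size, and the games have polynomial size.

Compose the games as follows.

- A left vertex consists of an outer right vertex $w$, a hash $\Xi$, edges $e_i=(u_i,w)$ for $i\le n$, and a left vertex $\omega_i$ of each $\mathcal G(\varphi_{u_i},I_{e_i,\Xi})$.
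- Its labels are the tuples $(g_1,\dots,g_n)$ of inner labels that decode the same string.
- A right vertex is a pair $(u,x)$ of an outer left vertex and an inner right vertex.
- Each $i$ and each inner edge $(\omega_i,x)$ give an edge to $(u_i,x)$, which applies the inner projection to $g_i$.

This game is biregular, has polynomial size, and has property 1. If $\varphi$ is satisfiable, the encodings of the labels $\sigma_0(u)$ give property 2, with $\tau^*(u,x)=\Pi_{\sigma_0(u)}(x)$.

Now fix any labelings. Lemma 4, applied to $\tau(u,\cdot)$, gives a list $\mathcal L_u\subseteq\Sigma_u$. Put $K_e=\pi_e(\mathcal L_u\setminus\{\sigma_0(u)\})$. These lists are covered by $L$ outer left labelings, so Lemma 2 applies with $\beta=L\delta_1$ and $\lambda=0$. A random hash identifies two distinct labels with probability $2^{-b}$. Hence the sets $\Xi(K_{e_1}),\dots,\Xi(K_{e_n})$ are pairwise disjoint, except with probability $\delta/2$.

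Consider a random edge, and condition on everything except $\omega_i$ and its inner edge. By Lemma 4, outside an event of probability $\delta/4$, a satisfied edge has $g_i=\Pi_a\circ\mu_{\omega_i}$ for some $a\in\mathcal L_{u_i}$. If its right label differs from $\tau^*$, then $a\ne\sigma_0(u_i)$. The common decoded string then lies in $\Xi(K_{e_i})$. When those sets are disjoint, this happens for at most one $i$. The total probability is at most $\delta/4+\delta/2+1/n\le\delta$. ■

### 6.3 From Games to Objectives

Let $\varepsilon\le\frac12$ be rational. Set $\kappa=\varepsilon/8$, $D=\lceil48/\kappa^2\rceil$, $\eta=1/D$, and $J=2D^2$. Define
$$\psi(m)=\frac1J\sum_{j=1}^J(1-2^{-j})^m,\qquad\Psi(m)=\sum_{i=0}^{m-1}\psi(i).$$
Then $1-m/J\le\psi(m)\le1$ and $m\psi(m)\le\Psi(m)\le m$. Comparison with an integral gives
$$\psi(m)-\psi(m+1)\le\frac2J\int_0^1(1-x)^m\,dx=\frac2{J(m+1)}.\tag{9}$$
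Choose $M$ with $m\psi(m)\le1$ for all $m>M$. Apply Lemma 5 with $\delta=1/(D^2M^3)$. We may assume that no label set is empty, since otherwise $\varphi$ is unsatisfiable. Put
$$k=|U|,\qquad X=\{(u,a):a\in\Sigma_u\},\qquad R=\max_u|\Sigma_u|.$$

On the edges at each right vertex, place a regular expander of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\delta$ [21]. A *star* is a random walk $e_1,\dots,e_D$ in these expanders, started at a uniform edge of the game. Each left endpoint $u_i$ is uniform. By the expander mixing lemma, any two positions satisfy the hypothesis of Lemma 2 with $\lambda=\delta$.

In position $i$ of a star, the element $(u_i,a)$ owns $D$ *tokens*. One is private to the pair $(i,a)$. The others are the shared tokens $(\pi_{e_i}(a),j)$ for $1\le j<D$. For $S\subseteq X$, let $Y_i$ be the set of tokens that members of $S$ own in position $i$. Put $n=\sum_i|Y_i|$ and $m=|\bigcup_iY_i|$, so $n\le Dm$. Averaging over stars, define
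$$p(S)=\frac{\mathbb E[n\psi(m)]}{D^2},\qquad c(S)=\frac{\mathbb E[\Psi(m)]}{D^2},\qquad h(S)=\frac{p(S)}{1+c(S)}.$$

**Lemma 6.** *Let $\iota=1$ if $\varphi$ is satisfiable, and $\iota=0$ otherwise.*

1. *Every $S$ has $p(S)\le|S|/k$ and $p(S)\le c(S)+\iota+2\eta$.*
2. *Adding an element increases $c$ by an amount in $[0,1/k]$, and decreases $h$ by at most $3\eta/k$.*
3. *If $\iota=1$, some set of size $k$ has $h\ge1-3\eta$. If $\iota=0$, all sets of size at most $k$ have $h\le\frac12+\eta$.*

*Proof:* (1) The first bound follows from $\mathbb En\le D^2|S|/k$. For the second, let $S_u$ be the set of labels chosen at $u$. Put $K_e=\pi_e(S_u)\setminus\{\tau^*(w)\}$ if $|S_u|\le M$, and $K_e=\emptyset$ otherwise. By Lemma 5, Lemma 2 applies with $\beta=M\delta$. So the sets $K_{e_i}$ are pairwise disjoint, except with probability $D^2M^2\delta$.

Stars with $m>M$ have $n\psi(m)\le D$, and contribute at most $\eta$ to $p$. Stars with $m\le M$ and intersecting sets contribute at most $DM^3\delta=\eta$. In every other star, the private tokens force $|S_{u_i}|\le M$ for all $i$. Only the tokens of $\tau^*(w)$ can then be repeated. Hence $n\le m+\iota D^2$ and $n\psi(m)\le\Psi(m)+\iota D^2$.

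(2) Insert the new element's tokens into the sets $Y_i$ one at a time. The expected number of insertions is at most $D^2/k$. If $m$ stays fixed, $n\psi(m)$ does not decrease. Otherwise, $\Psi(m)$ grows by $\psi(m)\le1$. By (9), $n\psi(m)$ then changes by
$$\psi(m)-(n+1)\big(\psi(m)-\psi(m+1)\big)\ge\psi(m)-\eta.$$
Thus the increments $p_1,c_1$ satisfy $0\le c_1\le1/k$ and $p_1\ge c_1-\eta/k$. Part 1 gives $h\le1+2\eta$, so the increment of $h$ is
$$\frac{p_1-h(S)c_1}{1+c(S)+c_1}\ge-\frac{3\eta}k.$$

(3) The set given by $\sigma^*$ has $n=D^2$ and $m=2D-1$ in every star. Hence $p\ge1-\eta$ and $c\le2\eta$. If $\iota=0$ and $|S|\le k$, adding the two bounds in part 1 gives $2p\le1+c+2\eta$. ■

We next correct the small violations of monotonicity. Put $\theta=\kappa/k$ and $\rho=1-\theta$, and define
$$f_0(S)=h(S)\rho^{|S|}+2(1-\rho^{|S|}),\qquad\zeta=\frac{(1-\kappa)^R\kappa^2}{4k^2}.$$
Call two elements *near* if some star contains both of their left vertices. The left degree, the expander degree, $D$, and $R$ are constants. So each element is near to at most $\Delta=\Delta(\varepsilon)$ others.

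**Lemma 7.** *Adding an element increases $f_0$ by at least $\zeta$. For two elements outside $S$ that are not near, the mixed second difference of $f_0$ at $S$ is at most $-\zeta$.*

*Proof:* Put $y=2-h(S)\ge\frac12$, and note that $\rho^{|S|}\ge(1-\kappa)^R$. Subscripts $1,2$ denote increments for the two elements, and $12$ denotes the mixed difference. The increment of $f_0$ is
$$\rho^{|S|}(\theta y+\rho h_1)\ge\rho^{|S|}(\kappa/2-3\eta)/k\ge\zeta.$$

For elements that are not near, $p_{12}=c_{12}=0$. Taking the mixed difference of $p=h\,(1+c)$ gives
$$h_{12}=-\frac{h_1c_2+h_2c_1}{1+c(S)+c_1+c_2}\le\frac{6\eta}{k^2}.$$
The mixed difference of $f_0$ is therefore
$$-\rho^{|S|}\big[y\theta^2+(h_1+h_2)\rho\theta-h_{12}\rho^2\big]\le-\rho^{|S|}\,\frac{\kappa^2/2-12\eta}{k^2}\le-\zeta.\qquad■$$

### 6.4 From Objectives to Traffic Flows

A *term* is a function $\mathbf 1[v\in S,\ B\cap S=\emptyset]$ of $S$.

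**Lemma 8.** *In expected polynomial time, one can sample a non-negative combination $f$ of polynomially many terms such that, with probability at least $0.99$, $|f(S)-f_0(S)|\le\zeta/4$ for all $S\subseteq X$.*

*Proof:* For a star and $j\le J$, mark each token independently with probability $2^{-j}$. The *marked set* consists of the owners of marked tokens. It misses $S$ with probability $(1-2^{-j})^m$. We represent the factors of $h(S)\rho^{|S|}$ by independent random choices.

*The factor $p$.* Draw $v=(u,a)\in X$ and a position $i$ uniformly. Draw a star conditioned on $u_i=u$, and one of the $D$ tokens that $v$ owns in position $i$. Let $B_1$ contain the elements that precede $v$, in a fixed order of $X$, and own this token in position $i$. Add to $B_1$ the marked set of this star for a uniform $j$. Each token of $Y_i$ is counted through its first owner in $S$, so
$$\Pr[v\in S,\ B_1\cap S=\emptyset]=k\,p(S)/|X|.$$

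*The factor $1/(1+c)$.* We have $\Psi(m)=J^{-1}\sum_j2^j\big(1-(1-2^{-j})^m\big)$. Put $C=D^{-2}J^{-1}\sum_j2^j$. The marked set of a random star, with $j$ drawn proportionally to $2^j$, meets $S$ with probability $c(S)/C$. Let $B_2$ be the union of $G$ independent such sets, where $G\ge0$ is geometric with mean $C$. Then $B_2$ misses $S$ with probability $1/(1+c(S))$.

*The factor $\rho^{|S|}$.* Let $B_3$ contain each element independently with probability $\theta$. Let $B_4$ consist of the members of $B_3$ that precede $v$.

Together, these choices give
$$f_0(S)=\frac{|X|}k\Pr\big[v\in S,\ (B_1\cup B_2\cup B_3)\cap S=\emptyset\big]+2\theta|X|\Pr\big[v\in S,\ B_4\cap S=\emptyset\big].$$
Both coefficients are at most $R$. Replace each probability by its average over $O(R^2|X|/\zeta^2)$ samples. Hoeffding's inequality and a union bound over all $S$ finish the proof. ■

*Proof of Theorem 1:* Take $f$ from Lemma 8, and discard the terms with $v\in B$, which vanish. Identify $X$ with $\mathbb Z_N$, where now $N=|X|$. For $i\ne j$, build a one-way street from $i$ to $j$ of length $(j-i)\bmod N$. Join the shop to every $i$ by a two-way street of length $N$.

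For each term $(v,B)$, attach a new destination to $v$ by a two-way street of length $1$. Create a flow that visits $B$ in decreasing order of distance to $v$, then $v$, and then the destination. This route is a shortest path. Its detour at $i\in B\cup\{v\}$ is $2N-((v-i)\bmod N)$, and its detour at the destination is $2N+2$.

At detour $d$, let the flow yield the term's coefficient times $\max\{0,1-|d-2N|\}$. It contributes exactly when $v$ has an RAP and $B$ has none. RAPs outside $X$ have no effect, so the objective of this instance is $f$.

Suppose the sampling succeeds. By Lemma 7, $f$ is monotone and has modularity at most $\Delta(\varepsilon)$. For $|S|\le k$, we have $h\le f_0\le h+2\kappa$. By Lemma 6, the optimum is at least $1-\kappa$ if $\varphi$ is satisfiable, and at most $\frac12+3\kappa$ otherwise.

Since $(\frac12+\varepsilon)(1-\kappa)>\frac12+3\kappa$, a $(\frac12+\varepsilon)$-approximation would distinguish uniquely satisfiable formulas from unsatisfiable ones in randomized polynomial time. By the Valiant–Vazirani theorem [22], this implies $\mathrm{NP}=\mathrm{RP}$. ■

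## 7 Conclusions

Monotone RAP placement admits the ratio $\frac12+\Omega(1/\sqrt{\Delta+1})$ in deterministic polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, the excess over $\frac12$ must vanish as $\Delta$ grows. Our reduction does not show that $1/\sqrt\Delta$ is the true rate, and this remains open. The hard street graphs are non-planar and have ties among shortest paths, so better ratios may be possible on grids or when shortest paths are unique.

## References

[1] H. Zheng and J. Wu, "Placement optimization for advertisement dissemination in smart city," *IEEE Transactions on Network Science and Engineering*.

[2] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, 1978.

[3] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, 1998.

[4] U. Feige and R. Izsak, "Welfare maximization and the supermodular degree," in *ITCS 2013*.

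[5] M. Feldman and R. Izsak, "Constrained monotone function maximization and the supermodular degree," in *APPROX/RANDOM 2014*, pp. 160–175.

[6] W. Chen, S.-H. Teng, and H. Zhang, "Capturing complementarity in set functions by going beyond submodularity/subadditivity," arXiv:1805.04436.

[7] A. Aouad, V. Farias, R. Levi, and D. Segev, "The approximability of assortment optimization under ranking preferences," *Operations Research*, 2018.

[8] R. Udwani, "Submodular order functions and assortment optimization," arXiv:2107.02743.

[9] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *FOCS 2002*.

[10] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth, "Regret minimization and the price of total anarchy," in *STOC 2008*.

[11] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, 2015.

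[12] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, 2014.

[13] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," in *ICML 2022*.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, 1998.

[15] S. Arora and M. Sudan, "Improved low-degree testing and its applications," *Combinatorica*, 2003.

[16] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan, "An improved line-point low-degree test," arXiv:2311.12752.

[17] I. Dinur and P. Harsha, "Composition of low-error 2-query PCPs using decodable PCPs," *SIAM Journal on Computing*, 2013.

[18] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard, "Ideals, Macaulay bases, and PCPs," arXiv:2511.03703.

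[19] O. Paradise, "Smooth and strong PCPs," in *ITCS 2020*.

[20] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[21] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, 2006.

[22] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, 1986.
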